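# Sharp Convergence Rates for Distributed Gradient Descent with Independent Timers via Hybrid Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hendrickson, Hustig-Schultz, Hale, and Sanfelice proved that a hybrid gradient method converges exponentially on $\beta$-strongly convex, $K$-smooth objectives when all agents share a communication timer whose longest interval satisfies $\tau_{\max}<\beta^2/(3K^3)$. We give every agent its own timer and prove exponential convergence for $\tau_{\max}<2/K$, which is optimal. Only a sector bound on the gradient is needed, and for that class we determine the exact worst-case exponent over all network sizes. For nonconvex Polyak–Łojasiewicz objectives, we prove exponential convergence for $\tau_{\max}<15/(8K)$ and construct a nonconvergent periodic solution with $\tau_{\max}=1.995/K$. Thus independent timers preserve the stability threshold of gradient descent under strong convexity, but strictly lower it under the Polyak–Łojasiewicz inequality.

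## I. Introduction

Many multi-agent tasks in control and learning amount to minimizing a common objective. The agents' states often evolve continuously, while messages are sent only occasionally. Hendrickson, Hustig-Schultz, Hale, and Sanfelice [1] modeled this situation as a hybrid system in which each agent moves one block of variables along a gradient evaluated at the latest broadcast values. A single timer makes all agents broadcast together, at intervals in $[\tau_{\min},\tau_{\max}]$. For $\tau_{\max}<\beta^2/(3K^3)$, their Theorem 1 gives exponential convergence with an exponent smaller than $\beta^3/(8K^2)$. They left heterogeneous timers for future work.

In this paper, we analyze the same update law with one timer per agent. The timers are independent in the sense that their phases and reset values are arbitrary. This changes the problem substantially. With a shared timer, the broadcast values are iterates of gradient descent, so the threshold $2/K$ and the optimal rates are classical [3], [4]. With independent timers, an agent's gradient changes whenever another agent broadcasts, and that reduction is lost.

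We obtain three results.

First, for every $\tau_{\max}<2/K$, all solutions converge with exponent $\rho^*=\min_{s\in[\tau_{\min},\tau_{\max}]}\rho(s)$, where $\rho(s)$ is the positive root of

$$
\Big|1-\frac{K+\beta}{2}\,s\Big|+\frac{K-\beta}{2}\,\frac{\sinh(\rho s)}{\rho}=e^{-\rho s}. \tag{1}
$$

This is Theorem 1. It holds for any number of agents, requires only a sector-bounded gradient, and gives $\rho^*\ge\min\{\beta,\,2/\tau_{\max}-K\}$. Compared with [1], the admissible interval grows by the factor $6(K/\beta)^2$. Wherever [1] applies, the exponent grows by at least the factor $8(K/\beta)^2$.

Second, the threshold is optimal, and $\rho^*$ is the exact worst-case exponent for sector-bounded gradients (Theorem 2).

Third, under the Polyak–Łojasiewicz (PL) inequality, the threshold for $K\tau_{\max}$ lies between $1.875$ and $1.995$ (Theorems 3 and 4). With a shared timer it equals $2$.

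Related work on asynchronous block descent includes [5]–[7], which give sufficient stepsize conditions under more general delay models. In our model, treating the sampling error as an arbitrary bounded delay leads to the condition $K\tau_{\max}<1$, and the sample-and-hold gain bound of [12] improves this to $\pi/2$. Asynchronous broadcasts have also been studied for consensus-based optimization [8], [9] and for linear networks [10], [11]. The closest works are [1] and its extension to PL objectives [2], both of which use a shared timer.

Several of our tools have precedents. Sector inequalities with exponential weights are used for gradient methods in [4]. Estimating one holding interval at a time, and exploiting the passivity of the sampling error, come from sampled-data control [12], [13]. Auxiliary trajectories are familiar from perturbed iterate analysis [14]. Constructing cycles from interpolation conditions and cyclic symmetry follows [15], [16].

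Section II states the problem and the algorithm, and Sections III and IV set up the hybrid model. Section V proves the rate and its sharpness. Section VI treats PL objectives, and Section VII evaluates the bounds on an example.

## II. Problem Statement and Algorithm Overview

### A. Problem Formulation

**Problem 1.** Minimize a continuously differentiable function $L:\mathbb R^n\to\mathbb R$ with $N$ agents so that (i) each coordinate belongs to one agent, (ii) messages are sent at isolated times, and (iii) the agents do not coordinate these times.

Fix $0<\beta<K$ and set

$$m:=\frac{K+\beta}{2},\qquad r:=\frac{K-\beta}{2}.$$

The case $\beta=K$ is covered by increasing $K$ slightly. Each result uses one of the following assumptions, the first of which is that of [1].

**Assumption 1.** $L$ is $C^2$, $\beta$-strongly convex, and $K$-smooth, meaning that $\nabla L$ is $K$-Lipschitz. △

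**Assumption 2.** There is a point $x^*$ with $\|\nabla L(x)-m(x-x^*)\|\le r\|x-x^*\|$ for all $x$. △

**Assumption 3.** $L$ is $K$-smooth, attains its minimum $L^*$, and satisfies $\|\nabla L(x)\|^2\ge2\beta(L(x)-L^*)$ for all $x$. △

Assumption 1 gives $\|\nabla^2L-mI\|\le r$, so it implies the sector bound of Assumption 2. It also implies the PL inequality of Assumption 3. Neither of the last two assumptions requires convexity. Under Assumption 2, we have $\|\nabla L(x)\|\le K\|x-x^*\|$ and $\langle\nabla L(x),x-x^*\rangle\ge\beta\|x-x^*\|^2$, so $x^*$ is the unique minimizer.

### B. Algorithmic Framework

Split $x$ into blocks $x_1,\dots,x_N$. Agent $i$ owns $x_i$ and a timer $\tau_i$, and $\eta_i$ denotes its latest broadcast. Messages arrive without delay, as in [1]. Fix $0<\tau_{\min}\le\tau_{\max}$.

> **Algorithm 1: Hybrid Gradient Descent with Independent Timers**
>
> Start from any $x_0,\eta_0\in\mathbb R^n$ and any $\tau_1,\dots,\tau_N\in[0,\tau_{\max}]$. Each agent $i$ repeats the following steps.
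>
> 1. While $\tau_i>0$, follow $\dot x_i=-\nabla_iL(\eta)$ and $\dot\tau_i=-1$.
> 2. When $\tau_i=0$, set $\eta_i$ to $x_i$ and reset $\tau_i$ to any value in $[\tau_{\min},\tau_{\max}]$.

## III. Hybrid System Preliminaries

We use the framework of [17]. A hybrid system $\mathcal H=(C,f,D,G)$ flows by $\dot\xi=f(\xi)$ on $C$ and jumps by $\xi^+\in G(\xi)$ on $D$. The *hybrid basic conditions* require that $C$ and $D$ be closed, that $f$ be continuous, and that $G$ be outer semicontinuous, locally bounded, and nonempty on $D$.

A solution $\phi(t,j)$ is indexed by ordinary time $t$ and jump count $j$. It is *maximal* if it has no proper extension and *complete* if its domain is unbounded. All solutions below are maximal.

## IV. Hybrid System Model

### A. Combined Hybrid System

The state is $\xi=(x,\eta,\tau)\in\mathcal X:=\mathbb R^n\times\mathbb R^n\times[0,\tau_{\max}]^N$. Let $G_i(\xi)$ be the set of states obtained by replacing $\eta_i$ with $x_i$ and $\tau_i$ with a point of $[\tau_{\min},\tau_{\max}]$. Algorithm 1 is the system $\mathcal H$ with data

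$$
C=\mathcal X,\quad f(\xi)=(-\nabla L(\eta),0,-\mathbf 1),\quad D=\{\xi\in\mathcal X:\min_i\tau_i=0\},\quad G(\xi)=\bigcup_{i:\,\tau_i=0}G_i(\xi).
$$

Simultaneous broadcasts appear as consecutive jumps. Choosing equal initial values and equal resets for all timers recovers the model of [1].

### B. Existence of Solutions

**Lemma 1.** $\mathcal H$ satisfies the hybrid basic conditions. Solutions exist from every point of $\mathcal X$, and every maximal solution is defined for all $t\ge0$.

*Proof:* The sets $C$ and $D$ are closed, and $f$ is continuous. The map $G$ is locally bounded and nonempty on $D$, and its graph is a finite union of closed sets. Between jumps, the state is affine in $t$ and can flow until it reaches $D$. Moreover, $G(D)\subset\mathcal X$, and at most $N(1+T/\tau_{\min})$ jumps occur in $[0,T]$. ∎

We write $h:=\tau_{\max}$. Along a solution, $x(t)$ and $\eta(t)$ denote the values after all jumps at time $t$, and $g(t):=\nabla L(\eta(t))$. Each agent broadcasts at least once every $h$ time units, so Minkowski's inequality gives

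$$
\|x(t)-\eta(t,j)\|\le\int_{t-h}^t\|g\|\qquad\text{for }t>h. \tag{2}
$$

## V. Convergence Analysis

### A. Convergence Set

The target set is $\mathcal A:=\{\xi\in\mathcal X:x=\eta\in\arg\min L\}$, and $|\xi|_{\mathcal A}$ is the distance to it. Under Assumption 2,

$$|\xi|_{\mathcal A}^2=\|x-x^*\|^2+\|\eta-x^*\|^2.$$

In the lemmas and proofs of this section, we translate so that $x^*=0$. We abbreviate $R_0:=|\phi(0,0)|_{\mathcal A}$.

### B. Useful Properties of $\mathcal H$

For $\rho\ge0$, define

$$
q(s):=r\int_0^se^{2\rho t}\,dt,\qquad \Gamma(\rho,s):=e^{\rho s}|1-ms|+q(s).
$$

Equation (1) says that $\Gamma(\rho,s)=1$. With $\mu(s):=\min\{\beta,\,2/s-K\}$, we have

$$\Gamma(0,s)=\max\{1-\beta s,\,Ks-1\}=1-s\mu(s).$$

For $0<s<2/K$, this value is below $1$, and $\Gamma(\cdot,s)$ increases strictly to infinity. Hence $\rho(s)$ is well defined, positive, and continuous.

The number $\Gamma(0,s)$ is the contraction factor of gradient descent with stepsize $s$. A shared timer of period $s$ therefore has exponent $\bar\rho(s):=-s^{-1}\ln\Gamma(0,s)$.

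**Lemma 2.** For $0<s<2/K$,

$$\mu(s)\le\rho(s)<\bar\rho(s)\le\mu(s)\sqrt{\frac{K+\beta}{K-\beta}}.$$

*Proof:* Put $u=s\mu(s)$. The function $\Gamma(0,\cdot)$ is smallest at $1/m$, so $1-u\ge r/m$ and $0<u<1$. Using $rs<1$,

$$
e^{-u}\Gamma(\mu(s),s)=1-u+rs\Big(\frac{\sinh u}{u}-1\Big)\le1-u+\frac{u^2}{3}\le e^{-u}.
$$

This proves the first inequality. The second follows from (1) and $\sinh(\rho s)>\rho s$. The third follows from $-\ln(1-u)\le u/\sqrt{1-u}$. ∎

The next lemma decouples the agents. Put $w:=g-m\eta$ and

$$
S_i(t):=e^{2\rho t}\Big(\frac1r\|w_i(t)\|^2-r\|\eta_i(t)\|^2\Big).
$$

An individual $S_i$ can have either sign, but Assumption 2 gives

$$
\sum_{i=1}^NS_i(t)\le0\qquad\text{for all }t. \tag{3}
$$

**Lemma 3.** Suppose that $\eta_i(t)=x_i(b)$ for $t\in(b,b+s)$ and that $\Gamma(\rho,s)\le1$. Then

$$
e^{2\rho(b+s)}\|x_i(b+s)\|^2-e^{2\rho b}\|x_i(b)\|^2\le\int_b^{b+s}S_i.
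$$

*Proof:* After dividing by $e^{2\rho b}$, we may take $b=0$. Put

$$y=x_i(0),\qquad\alpha=e^{\rho s}|1-ms|,\qquad W=\frac1r\int_0^se^{2\rho t}\|w_i\|^2dt.$$

We have $x_i(s)=(1-ms)y-\int_0^sw_i$. The Cauchy–Schwarz inequality gives

$$e^{2\rho s}\Big\|\int_0^sw_i\Big\|^2\le rW\int_0^se^{2\rho(s-t)}dt=q(s)W.$$

A second application, together with $\alpha+q(s)\le1$, gives

$$
e^{2\rho s}\|x_i(s)\|^2\le\big(\alpha\|y\|+\sqrt{q(s)W}\big)^2\le(\alpha+q(s))(\alpha\|y\|^2+W)\le(1-q(s))\|y\|^2+W.
$$

The right side equals $\|y\|^2+\int_0^sS_i$. ∎

The function $S_i$ does not involve the interval length $s$. This allows us to add the inequalities of agents with unrelated schedules.

We also need a bound for the initial transient. The number $R_i(t):=\|(x_{0,i},\eta_{0,i})\|+\int_0^t\|g_i\|$ bounds every value of $\|x_i\|$ and $\|\eta_i\|$ up to time $t$. For $R:=(\sum_iR_i^2)^{1/2}$, Minkowski's inequality gives $R(t)\le R_0+K\int_0^tR$. By Grönwall's inequality,

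$$
R(t)\le e^{Kt}R_0. \tag{4}
$$

### C. Bound on the Lyapunov Function

At a hybrid time $(t,j)$ with $t>h$, let $a_i\in[0,h]$ be the time since agent $i$ last broadcast. Define

$$
V(t,j):=\sum_{i=1}^N(1-q(a_i))\,e^{-2\rho a_i}\,\|\eta_i(t,j)\|^2.
$$

**Lemma 4.** Let Assumption 2 hold, with $h<2/K$ and $0<\rho\le\rho^*$. Then every term of $V$ is nonnegative, and

$$V(t,j)\le56\,e^{-2\rho(t-h)}R_0^2.$$

*Proof:* Nonnegativity follows from $q(h)\le\Gamma(\rho,h)\le1$. Let $c_i\le h$ and $b_i=t-a_i$ be the first and latest broadcast times of agent $i$. Apply Lemma 3 to each holding interval between them. On $[0,c_i]$ and $[b_i,t]$, discard the nonnegative term of $S_i$. This gives

$$
\int_0^tS_i\ge(1-q(a_i))e^{2\rho b_i}\|\eta_i(t,j)\|^2-e^{2\rho c_i}\|x_i(c_i)\|^2-q(c_i)\|\eta_{0,i}\|^2.
$$

Sum over $i$ and use (3) and (4):

$$e^{2\rho t}V(t,j)\le e^{2\rho h}R(h)^2+R_0^2\le(e^4+1)e^{2\rho h}R_0^2.\qquad∎$$

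### D. Exponential Convergence

We begin with an estimate that does not depend on $\tau_{\min}$.

**Proposition 1.** Let Assumption 2 hold, let $\tau_{\max}<2/K$, and put $\mu:=\min\{\beta,\,2/\tau_{\max}-K\}$. If $\eta_0=x_0$, then

$$\|x(t)-x^*\|\le e^{-\mu t}\|x_0-x^*\|\qquad\text{for all }t\ge0.$$

For arbitrary initial conditions, $\|x(t)-x^*\|\le e^{2K\tau_{\max}}e^{-\mu t}|\phi(0,0)|_{\mathcal A}$.

*Proof:* Take $\rho=\mu$. Since $\mu(\cdot)$ is nonincreasing, Lemma 2 gives $\Gamma(\mu,s)\le1$ for every $s\in(0,h]$. For each $i$, cut $[0,t]$ at that agent's broadcast times. If $\eta_0=x_0$, then Lemma 3 applies to every piece. Summing over pieces and agents and using (3) proves the first claim.

In general, treat the piece before the first broadcast as in Lemma 4. Since $2\mu+r\le2K$, we obtain

$$
e^{2\mu t}\|x(t)\|^2\le e^{2\mu h}R(h)^2+q(h)R_0^2\le e^{2\mu h}(e^{2Kh}+rh)R_0^2\le e^{4Kh}R_0^2.\qquad∎
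$$

The main result controls the whole state with the larger exponent $\rho^*$.

**Theorem 1 (Exponential Convergence).** Let Assumption 1, or more generally Assumption 2, hold, and let $0<\tau_{\min}\le\tau_{\max}<2/K$. For every $N$, every $\rho\in(0,\rho^*]$, every solution $\phi$, and all $(t,j)\in\operatorname{dom}\phi$,

$$
|\phi(t,j)|_{\mathcal A}\le67\,e^{-\rho(t-3\tau_{\max})}\,|\phi(0,0)|_{\mathcal A}.
$$

Moreover, $\rho^*\ge\min\{\beta,\,2/\tau_{\max}-K\}$.

*Proof:* The last claim follows from Lemma 2. The function $q$ is convex, with $q(0)=0$ and $q(h)\le1$. Hence a block of age at most $h/2$ has weight at least $e^{-\rho h}/2$ in $V$.

Let $t>3h/2$, and choose $j'$ with $(t-h/2,j')\in\operatorname{dom}\phi$. A block whose age at $(t,j)$ exceeds $h/2$ had the same value at $(t-h/2,j')$, where its age was at most $h/2$. Lemma 4 therefore gives

$$
\|\eta(t,j)\|^2\le2e^{\rho h}\big(V(t,j)+V(t-h/2,j')\big)\le224\,e^{-2\rho(t-2h)}R_0^2.
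$$

For $t\le3h/2$, inequality (4) bounds both $\|x\|$ and $\|\eta\|$ by $e^3R_0<21R_0$. Thus $\|\eta(t,j)\|\le21e^{-\rho(t-2h)}R_0$ at all hybrid times.

Now (2), $\|g\|\le K\|\eta\|$, and $Kh<2$ give $\|x(t)\|\le63e^{-\rho(t-3h)}R_0$. The result follows because $21^2+63^2<67^2$. ∎

### E. Sharpness

We say that an exponent $\rho$ *fails* if $e^{\rho t}|\phi(t,j)|_{\mathcal A}$ is unbounded along some solution.

**Theorem 2 (Sharpness).**

(a) If $\tau_{\max}\ge2/K$, then for $L(x)=K\|x\|^2/2$ some solution does not converge.

(b) If $\tau_{\max}<2/K$, then every $\rho>\rho^*$ fails for some $N$ and some $L$ satisfying Assumption 2.

(c) Let $\tau_{\max}<2/K$ and $s\in[\tau_{\min},\tau_{\max}]$. An exponent $\rho>0$ fails for some $N$ and some quadratic satisfying Assumption 1 if $\rho>\bar\rho(s)$, or if

$$
1-ms+rs\,\theta(\rho s)>e^{-\rho s},\qquad\text{where }\theta(u):=\frac{4(\cosh u-1)}{u^2}-1. \tag{5}
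$$

*Proof of (a):* With equal timers of period $h$, each round multiplies $x$ by $1-Kh\le-1$.

*Proof of (b):* Choose $s\in[\tau_{\min},\tau_{\max}]$ with $\rho(s)=\rho^*$. Take scalar agents $i=0,\dots,N-1$ and put $\delta=s/N$. Agent $i$ broadcasts at the times $k\delta$ with $k\equiv i\pmod N$. For $0<r'<r$, consider the equation

$$
e^{\rho's}|1-ms|+r'\delta\sum_{a=0}^{N-1}e^{(2a+1)\rho'\delta}=1. \tag{6}
$$

At $\rho'=0$, the left side is below $1$. At $\rho'=\rho$, it tends to $\Gamma(\rho,s)>1$ as $N\to\infty$ and $r'\to r$. We can therefore fix $N$ and $r'$ so that (6) has a root $\rho'\in(0,\rho)$.

Put $\lambda=e^{-\rho'\delta}$, and choose $\sigma\in\{\pm1\}$ with $1-ms=\sigma|1-ms|$. For $k\ge0$, write $k-i=\ell N+a$ with $0\le a<N$, and define

$$
\eta_i^k:=\sigma^\ell\lambda^{k-a},\qquad w_i^k:=-r'\sigma^{\ell+1}\lambda^{k-(N-1-a)}.
$$

As $i$ varies, $a$ takes each of its values once. Hence $\|w^k\|=r'\|\eta^k\|$ and $\|\eta^k\|=\lambda^k\|\eta^0\|$.

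Suppose that $\nabla L(\eta^k)=m\eta^k+w^k$ for all $k$ and that $\eta=\eta^k$ on $[k\delta,(k+1)\delta)$. An agent that broadcasts $\sigma^\ell\lambda^k$ at time $k\delta$ reaches, one period later, the value

$$
\sigma^{\ell+1}\lambda^k\Big(|1-ms|+r'\delta\sum_{a=0}^{N-1}\lambda^{2a-N+1}\Big)=\sigma^{\ell+1}\lambda^{k+N},
$$

where the equality is (6). This is its next prescribed value. Choosing $x_0$ to make each agent's first broadcast correct thus produces a solution with $\eta(k\delta)=\eta^k$. It decays with exponent $\rho'<\rho$.

It remains to construct $L$. Translating and normalizing any nonzero function in $C_c^\infty(\mathbb R^N)$ gives a function $\psi$ with $\|\nabla\psi\|\le\|\nabla\psi(0)\|=1$. By rotating, rescaling, and translating $\psi$, we obtain $\psi_k$ supported in the ball of radius $\epsilon\|\eta^k\|$ about $\eta^k$, with

$$\nabla\psi_k(\eta^k)=w^k,\qquad\|\nabla\psi_k\|\le\|w^k\|.$$

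For small $\epsilon$, these balls are disjoint and $r'\le(1-\epsilon)r$. Then $L(x):=\frac m2\|x\|^2+\sum_k\psi_k(x)$ satisfies $\|\nabla L(x)-mx\|\le r\|x\|$ away from the origin. Since $L(x)=O(\|x\|^2)$, it is also $C^1$ at the origin.

*Proof of (c):* With equal timers of period $s$, one of $\beta\|x\|^2/2$ and $K\|x\|^2/2$ has exponent exactly $\bar\rho(s)$.

Now assume (5), and take $L(x)=\frac K2\|x\|^2-\frac rN(\sum_ix_i)^2$. Its Hessian has eigenvalues $\beta$ and $K$. With the schedule from (b), the vectors $\eta_i^k=\lambda^{k-a}$ define a solution provided that

$$
\lambda^N=1-Ks+\frac{2rs}{N^2}\sum_{a,a'=0}^{N-1}\lambda^{a-a'},\qquad\lambda=e^{-\rho's/N}.
$$

At $\rho'=0$, the left side is larger. At $\rho'=\rho$, the right side tends to $1-ms+rs\theta(\rho s)$ as $N\to\infty$. By (5), there is a root $\rho'\in(0,\rho)$ for large $N$. ∎

Thus $\rho^*$ is exact under Assumption 2. Under Assumption 1, Lemma 2 and part (c) show that it is optimal within the factor $\sqrt{(K+\beta)/(K-\beta)}$. More can be said when $\tau_{\max}\le2/(K+\beta)$.

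- The largest exponent valid for all $\tau_{\min}$ is exactly $\beta$, because $\bar\rho(s)\to\beta$ as $s\to0$.
- The two sides of (5) are those of (1), except that $\sinh(u)/u=1+u^2/6+u^4/120+\cdots$ is replaced by $\theta(u)=1+u^2/6+u^4/180+\cdots$. Quadratics therefore already attain the leading term of the loss caused by asynchrony.

## VI. Convergence Analysis for PL Objectives

Without a sector bound, we must work with function values. We evaluate $L$ along an auxiliary piecewise affine path, which is used only in the analysis.

### A. Bound on the Gradients

Replacing $L$ by $L/K$ and $t$ by $Kt$ reduces the analysis to $K=1$. The parameters $h$ and $\beta$ then become $K\tau_{\max}$ and $\beta/K<1$.

**Lemma 5.** Let $L$ be $1$-smooth and bounded below by $L^*$. Let $h<15/8$ and $\nu:=(15-8h)/1100$. Then every solution satisfies

$$
\int_0^\infty\|g\|^2\le\frac{18}{\nu}\big(L(x_0)-L^*\big)+\frac{50}{\nu^2}\|x_0-\eta_0\|^2.
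$$

*Proof:* Fix $T>0$, and let $\|\cdot\|_2$ be the norm of $L^2([0,T];\mathbb R^n)$. For each $i$, cut $[0,T]$ at the broadcast times of agent $i$. Let $\Pi$ be the orthogonal projection that replaces block $i$ by its mean on each of that agent's pieces.

*The auxiliary path.* On a piece $I=[b,b+s]$ of agent $i$, put $y_i:=x_i(b)$. Define a continuous path $z$, with $z(0)=x_0$, whose $i$th block has constant slope $v_i$ on $I$, where

$$
v_i=-(\Pi g)_i-\tfrac12u_i,\qquad u_i:=z_i(b)+\tfrac s2v_i-y_i.
$$

These equations determine $v_i$ uniquely. The difference $e_i:=z_i-x_i$ satisfies $e_i(b)=u_i-\frac s2v_i$ and $e_i(b+s)=e_i(b)-\frac s2u_i$. Consequently,

$$
\begin{aligned}
\int_I\langle g_i,v_i\rangle&=-s\big(\|v_i\|^2+\tfrac12\langle u_i,v_i\rangle\big),\\
\int_I\|z_i-y_i\|^2&=s\big(\|u_i\|^2+\tfrac{s^2}{12}\|v_i\|^2\big),\\
\big[\|e_i\|^2\big]_b^{b+s}&=s\big(\tfrac s2\langle u_i,v_i\rangle-(1-\tfrac s4)\|u_i\|^2\big).
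\end{aligned}
$$

Combining these identities gives

$$
\int_I\Big(\langle g_i,v_i\rangle+\tfrac8{25}\|z_i-y_i\|^2+\tfrac{25}{32}\|v_i\|^2\Big)+\tfrac{16}{25}\big[\|e_i\|^2\big]_b^{b+s}=-s\,\Phi_s(u_i,v_i), \tag{7}
$$

where

$$
\Phi_s(u,v):=\Big(\frac7{32}-\frac{2s^2}{75}\Big)\|v\|^2+\Big(\frac12-\frac{8s}{25}\Big)\langle u,v\rangle+\frac{4(2-s)}{25}\|u\|^2.
$$

For $0\le s\le h$, the symmetric $2\times2$ matrix of this form has trace in $(0,0.54)$ and determinant

$$\frac{(15-8s)(15+98s-16s^2)}{30000}\ge\frac{15-8h}{2000}.$$

Hence $\Phi_s(u,v)\ge\nu(\|u\|^2+\|v\|^2)$.

*Descent.* Put $p:=\nabla L(z)$ and $d:=\|x_0-\eta_0\|$. Smoothness and Young's inequality give, almost everywhere,

$$
\frac{d}{dt}L(z)=\langle p,v\rangle\le\langle g,v\rangle+\tfrac8{25}\|z-y\|^2+\tfrac{25}{32}\|v\|^2+\|y-\eta\|\,\|v\|.
$$

We have $y_i=\eta_i$ after agent $i$'s first broadcast, so $\|y-\eta\|_2\le\sqrt2\,d$. Integrate over $[0,T]$ and sum (7) over all pieces and agents, noting that $e(0)=0$. With $\Delta^2:=\|u\|_2^2+\|v\|_2^2$, we obtain $\nu\Delta^2\le L(x_0)-L^*+\sqrt2\,d\,\Delta$. Thus

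$$
\Delta\le\sqrt{(L(x_0)-L^*)/\nu}+\sqrt2\,d/\nu. \tag{8}
$$

*Recovering the gradient.* Write $g=\Pi g+(p-\Pi p)+(\mathrm{Id}-\Pi)(g-p)$. The first term has norm $\|v+u/2\|_2\le\frac{\sqrt5}{2}\Delta$. Since $\|\dot p\|\le\|v\|$ almost everywhere, Poincaré's inequality on each piece bounds the second by $\frac h\pi\Delta$. The third has norm at most $\|z-\eta\|_2\le\Delta+\sqrt2\,d$. By (8),

$$\|g\|_2\le3\Delta+\sqrt2\,d\le3\sqrt{(L(x_0)-L^*)/\nu}+5d/\nu.$$

Square this inequality and let $T\to\infty$. ∎

### B. Exponential Convergence

We first give an explicit rate on a shorter range of intervals.

**Proposition 2.** Let Assumption 3 hold, with $\eta_0=x_0$ and $K\tau_{\max}e^{\beta\tau_{\max}}\le3/2$. Then, for all $T\ge0$,

$$L(x(T))-L^*\le e^{-\beta T}\big(L(x_0)-L^*\big).$$

*Proof:* Normalize to $K=1$, and use the pieces and projection of Lemma 5. This time let $z(0)=x_0$ and $\dot z=v:=-\Pi g$, so that $z_i=x_i$ at the endpoints of each piece. With $p=\nabla L(z)$, the decomposition $p+v=(p-\Pi p)+\Pi(p-g)$ is orthogonal on each piece $I$. Hence

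$$
\int_I\|p_i+v_i\|^2\le\frac{h^2}{\pi^2}\int_I\|\dot p_i\|^2+\int_I\|p_i-g_i\|^2,\qquad\int_I\|z_i-\eta_i\|^2\le\frac{h^2}{3}\int_I\|v_i\|^2.
$$

Inserting the weight $e^{\beta t}$ costs at most a factor $e^{\beta h}$ in each inequality. Sum them, and use $\|\dot p\|\le\|v\|$ and $\|p-g\|\le\|z-\eta\|$:

$$
\int_0^Te^{\beta t}\|p+v\|^2\le h^2e^{2\beta h}\Big(\frac1{\pi^2}+\frac13\Big)\int_0^Te^{\beta t}\|v\|^2\le\int_0^Te^{\beta t}\|v\|^2.
$$

Thus $\int_0^Te^{\beta t}(\langle p,v\rangle+\frac12\|p\|^2)\le0$. By the PL inequality, this integrand is at least the derivative of $e^{\beta t}(L(z)-L^*)$. The claim follows because $z(T)=x(T)$. ∎

**Theorem 3 (Exponential Convergence under PL).** There are absolute constants $c,M>0$ with the following property. Let Assumption 3 hold, and suppose that $\varepsilon:=15-8K\tau_{\max}>0$. For every $N$ and every solution $\phi$, there is a minimizer $x_\infty$ such that, at all hybrid times,

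$$
\|x(t)-x_\infty\|+\|\eta(t,j)-x_\infty\|\le\frac{M}{\varepsilon^2}\sqrt{\frac K\beta}\;e^{-c\varepsilon^2\beta t}\,|\phi(0,0)|_{\mathcal A}.
$$

*Proof:* Normalize to $K=1$ and put $J(t):=\int_t^\infty\|g\|^2$. Since $L(x_0)-L^*\le R_0^2/2$ and $\|x_0-\eta_0\|^2\le2R_0^2$, Lemma 5 gives $J(0)\le109R_0^2/\nu^2$.

Smoothness and the PL inequality give $L(x)-L^*\le(\|g\|^2+\|x-\eta\|^2)/\beta$. Applying Lemma 5 to the solution restarted at time $t$ therefore yields

$$J(t)\le B\big(\|g(t)\|^2+\|x(t)-\eta(t)\|^2\big),\qquad B:=\frac{68}{\nu^2\beta}.$$

For $t\ge2$, inequality (2) gives $\|x(t)-\eta(t)\|^2\le2\int_{t-2}^t\|g\|^2$. Integrating over $[T+2,T+4]$, we find that

$$2J(T+4)\le5B\big(J(T)-J(T+4)\big)\qquad\text{for all }T\ge0.$$

It follows that $J(T+4)\le e^{-1/(5B)}J(T)$. Hence $J(t)\le2e^{-2\rho t}J(0)$ with $\rho:=1/(40B)$. Applying Cauchy–Schwarz on consecutive intervals of length $1/\rho$ gives

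$$\int_t^\infty\|g\|\le3\sqrt{J(0)/\rho}\;e^{-\rho t}.$$

So $x(t)$ has a limit $x_\infty$, and this integral bounds $\|x(t)-x_\infty\|$. The distance $\|\eta(t,j)-x_\infty\|$ is at most $\int_{t-2}^\infty\|g\|$ for $t\ge2$, and at most $\sqrt2R_0+\int_0^\infty\|g\|$ for $t<2$.

Since $g$ is integrable and tends to $\nabla L(x_\infty)$, the point $x_\infty$ is stationary and hence a minimizer. Substituting $\nu=\varepsilon/1100$ and undoing the normalization completes the proof. ∎

### C. Failure of Convergence below $2/K$

With a shared timer, Assumption 3 gives convergence for every $\tau_{\max}<2/K$ [3]. To show that this fails for independent timers, we use Wells's extension theorem [18], in the form of [19, Theorem 3.4].

**Extension theorem.** Let $E\subset\mathbb R^d$, $\varphi:E\to\mathbb R$, $Z:E\to\mathbb R^d$, and $K_0>0$. Suppose that, for all $x,y\in E$,

$$
\varphi(y)\le\varphi(x)+\tfrac12\langle Z(x)+Z(y),y-x\rangle+\tfrac{K_0}4\|x-y\|^2-\tfrac1{4K_0}\|Z(x)-Z(y)\|^2.
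$$

Then some $K_0$-smooth function $F_0$ on $\mathbb R^d$ satisfies $F_0=\varphi$ and $\nabla F_0=Z$ on $E$.

One additional coordinate allows us to impose the PL inequality.

**Lemma 6.** Let $F_0$ be $K_0$-smooth on $\mathbb R^d$, let $E$ be a finite set on which $\nabla F_0\ne0$, and let $K>K_0$. There is a $C^\infty$ function $L$ on $\mathbb R^{d+1}$ that satisfies Assumption 3 for some $\beta>0$ and has $\nabla L(y,0)=(\nabla F_0(y),0)$ for all $y\in E$.

The proof is in the appendix.

**Theorem 4 (A Periodic Solution).** There are a $C^\infty$ objective satisfying Assumption 3 and a network of $26$ scalar agents, with $K\tau_{\max}=1.995$, for which $\mathcal H$ has a periodic solution that stays away from $\mathcal A$.

*Proof:* Take $K=399/400$, $\tau_{\min}=1/6$, and $\tau_{\max}=2$. Define the following sequences, with indices modulo $25$.

| $k$ | $0$ | $1,\dots,11$ | $12$ | $13$ | $14,\dots,24$ |
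|---|---|---|---|---|---|
| $y_k$ | $12$ | $13$ | $13$ | $-11$ | $-11$ |
| $\gamma_k$ | $-6$ | $13$ | $1$ | $-17$ | $-11$ |
| $a_k=y_k+\gamma_k$ | $6$ | $26$ | $14$ | $-28$ | $-22$ |
| $b_k=y_k-\gamma_k$ | $18$ | $0$ | $12$ | $6$ | $0$ |

Let $Y^k:=(y_{k+i})_{i=0}^{24}$ and $Z^k:=(\gamma_{k+i})_{i=0}^{24}$. The $25$ points $Y^k$ are distinct. We prescribe the value $0$ and the gradient $Z^k$ at $Y^k$. The extension condition with constant $\kappa$ is then

$$
Q_\kappa(l):=2\langle Z^k+Z^{k+l},Y^{k+l}-Y^k\rangle+\kappa\|Y^{k+l}-Y^k\|^2-\kappa^{-1}\|Z^{k+l}-Z^k\|^2\ge0,
$$

which does not depend on $k$. Expanding at $\kappa=1$ gives

$$
Q_1(l)=2\sum_ib_i(a_i-a_{i+l})=12(c_0-c_l),\qquad c_l:=3a_l+2a_{l+12}+a_{l+13}.
$$

The values of $c_l$ are as follows.

| $l$ | $0$ | $1$ | $2,\dots,11$ | $12$ | $13$ | $14,\dots,23$ | $24$ |
|---|---|---|---|---|---|---|---|
| $c_l$ | $18$ | $0$ | $12$ | $4$ | $-46$ | $12$ | $0$ |

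Thus $Q_1(l)\ge72$ for $l\ne0$. We also have $\|Y^{k+l}-Y^k\|^2\le25\cdot24^2=14400$ and $\|Z^{k+l}-Z^k\|^2\le4\|Z^0\|^2=14064$. Therefore

$$Q_K(l)\ge72-\frac{14400}{400}-\frac{14064}{399}>0\qquad\text{for }l\ne0.$$

By continuity, the condition also holds for some $K_0<K$. The extension theorem and Lemma 6 now give an objective on $\mathbb R^{26}$ with $\nabla L(Y^k,0)=(Z^k,0)$.

Let agent $i\in\{0,\dots,24\}$ broadcast at the times $k/6$ for which $k+i\equiv0$, $1$, or $13\pmod{25}$. Its holding intervals have lengths $1/6$, $2$, and $2$. The last agent stays at zero and uses agent $0$'s schedule. If $\eta=(Y^k,0)$ on $[k/6,(k+1)/6)$, then the successive broadcasts of agent $i$ are

$$
12-\frac{-6}{6}=13,\qquad13-\frac{11\cdot13+1}{6}=-11,\qquad-11-\frac{-17-11\cdot11}{6}=12.
$$

These are the prescribed values. Choosing $x_0$ to make each first broadcast correct gives a periodic solution. Along it, $\|\nabla L(\eta(t))\|=\|Z^0\|>0$ for all $t$. ∎

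## VII. Numerical Illustration

We evaluate the formulas above for $\beta=2$ and $K=4$, the values used in the network-size experiment of [1].

| | Timers | Admissible $\tau_{\max}$ | Guaranteed exponent |
|---|---|---|---|
| [1, Theorem 1] | shared | below $1/48$ | below $1/16$ |
| Theorem 1 | independent | below $1/2$ | at least $2$ for $\tau_{\max}\le1/3$ |

For $\tau_{\min}=\tau_{\max}=1/3$, a shared timer has worst-case exponent $3\ln3\approx3.296$. With arbitrary phases, (1) gives $\rho^*\approx2.856$, and (5) shows that the exponent $2.861$ already fails for a quadratic. The worst-case exponent under Assumption 1 is thus determined to within $0.2\%$ in this example.

## VIII. Conclusion

Hybrid gradient descent with independent timers converges exponentially on smooth strongly convex objectives up to the optimal threshold $2/K$. Equation (1) gives its exact worst-case exponent for sector-bounded gradients. For PL objectives, the threshold is strictly smaller than with a shared timer.

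Two quantities are bracketed here but not determined exactly. One is the PL threshold, which lies in $[1.875/K,\,1.995/K]$. The other is the worst-case exponent under Assumption 1 for a prescribed pair $(\tau_{\min},\tau_{\max})$.

## Appendix

*Proof of Lemma 6:* We first make $F_0$ smooth and bounded. Mollification preserves $K_0$-smoothness and changes the gradient by an arbitrarily small amount. Restore the gradients on $E$ by adding small linear functions multiplied by fixed, disjointly supported bump functions. This gives $F_1\in C^\infty$ with $\nabla F_1=\nabla F_0$ on $E$ and $\sup\|\nabla^2F_1\|<K$.

Let $\vartheta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Multiply $F_1$ by the cutoff $\vartheta(\epsilon\ln(1+\|x\|^2))$. The cutoff has gradient $O(\epsilon/(1+\|x\|))$ and Hessian $O(\epsilon/(1+\|x\|^2))$, while $F_1=O(1+\|x\|^2)$ and $\nabla F_1=O(1+\|x\|)$. The Hessian bound therefore increases by only $O(\epsilon)$. Taking $\epsilon$ small and adding a constant gives a smooth $F\ge0$ that is constant outside a compact set, with $\sup\|\nabla^2F\|<K$ and $\nabla F=\nabla F_0$ on $E$.

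Next choose smooth functions with the following properties:

- $\omega\ge0$ vanishes exactly on $E$ and equals $1$ outside a compact set.
- $\chi=0$ on $(-\infty,-2]$, $\chi=1$ on $[0,\infty)$, and $\chi'>0$ on $(-2,0)$.
- $P(\zeta)=(\zeta+3)^2$ for $|\zeta|\ge1$, $P'(0)=0$, and $P'>0$ on $[-1,1]\setminus\{0\}$.

For $\delta>0$, define

$$
\Lambda(x,\zeta):=P(\zeta)+\chi(\zeta)F(x)+\delta\,\chi(\zeta-1)\,\omega(x),\qquad L(x,z):=\Lambda(x,\delta z).
$$

The Hessian of $L$ differs from $\operatorname{diag}(\chi(\delta z)\nabla^2F(x),0)$ by $O(\delta)$ uniformly. Thus $L$ is $K$-smooth for small $\delta$. Its minimum is $0$, attained where $\zeta=-3$. Since $\omega$ and $\nabla\omega$ vanish on $E$, the gradients on $E\times\{0\}$ are as required.

It remains to bound $\|\nabla\Lambda\|^2$ below by a positive multiple of $\Lambda$. If $\zeta\le-2$ or $\zeta\ge1$, then $\partial_\zeta\Lambda=2(\zeta+3)$, and $\Lambda$ is at most a constant times $(\zeta+3)^2$. On the slab $-2\le\zeta\le1$,

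$$\partial_\zeta\Lambda\ge P'(\zeta)+\delta\,\chi'(\zeta-1)\,\omega(x).$$

The right side is positive except on $E\times\{0\}$, where $\nabla_x\Lambda\ne0$. Moreover, $\Lambda$ is independent of $x$ for large $\|x\|$. By compactness, $\Lambda$ is bounded on the slab and $\|\nabla\Lambda\|$ is bounded away from zero there. This proves the PL inequality for $\Lambda$, and hence for $L$. ∎
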